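# Recovering a Mixture of Autoregressive Models from its Histogram

Claude

*Autonomous unpublished manuscript*

**Abstract**

The marginal distribution of a Gaussian autoregression with unknown noise variance says nothing about its autoregressive coefficients. We show that mixtures of two or more stable autoregressions with multinomial logit weights (MixAR models) behave in the opposite way. For lag one, and outside a Lebesgue null set of parameters, the law of a single observation determines the entire model. Among models with distinct noise variances it also determines the number of components. For arbitrary lag, it determines almost every model up to a discrete set of alternatives.

It follows that the dynamics can be estimated at rate $\sqrt N$ from a sample whose time order has been lost. We also give examples showing that exceptional parameters do occur.

KEY WORDS: Mixtures of autoregressions, mixtures of experts, identifiability, marginal distribution, unordered data, exponential sums.

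AMS Subject Classifications: Primary 62M10; Secondary 60J05, 30D15.

## 1 Introduction

The MixAR$(m,d)$ models of Zeevi, Meir and Adler [19] are real valued Markov processes of order $d$. Given the lag vector $(X_{t-1},\dots,X_{t-d})=x$, the next observation has density

$$y\mapsto\sum_{j=1}^m g_j(x)\,\phi(y;\theta_j^Tx+c_j,\sigma_j),\qquad g_j(x)=\frac{e^{a_j^Tx+b_j}}{Z(x)},\qquad Z(x)=\sum_{k=1}^m e^{a_k^Tx+b_k},\tag{1.1}$$

where $\phi(\cdot\,;c,\sigma)$ is the $N(c,\sigma^2)$ density. We call $(a,b)$ the *gate* and $(\theta,c,\sigma)$ the *expert parameters*. The case $m=2$ is a logistic mixture autoregression in the sense of [17].

One attraction of regime models, noted in [19], is that they can generate complicated marginal distributions. We ask how much of the model such a distribution remembers. *If a long MixAR series is shuffled, so that only its histogram survives, can one still recover its dynamics?*

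For $m=1$ the answer is no. It is also no for the Gaussian mixture autoregressions of [5, 9], some of which are MixAR processes with an explicit marginal. Their coefficients can be varied freely while the marginal stays fixed.

We shall see that these examples are atypical. When $d=1$ and $m\ge2$, almost every model with stable components is determined by the law of $X_t$, including its gate and the signs of its coefficients. When $d>1$ the same holds locally, although $X_t$ is now only one coordinate of the state. For instance, the MixAR$(3,12)$ family fitted to the sunspot numbers in [19] has 68 free parameters, and near almost every stable member they are smooth functions of 68 moments of $X_t$.

Section 2 describes the parameter space and relates the problem to earlier work. The identifiability theorems are in Section 3, estimation from unordered data is treated in Section 4, and Section 5 contains examples. The Appendix gives the proofs.

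## 2 The marginal distribution of a MixAR model

A common shift of the $(a_j,b_j)$ does not change (1.1), so we set $a_m=0$ and $b_m=0$. The full parameter $\xi=(a,b,\theta,c,\sigma)$, in which all $\sigma_j>0$, then has dimension

$$n=n(m,d)=m(d+2)+(m-1)(d+1).$$

Let $A_j$ be the companion matrix of the $j$-th component, so that $A_jx=(\theta_j^Tx,x_1,\dots,x_{d-1})$. Let $\Theta_{m,d}$ be the open set of parameters for which all the $A_j$ are strict contractions in some common norm. For $d=1$ this says that all $|\theta_j|<1$. If $\sum_l|\theta_j(l)|\le\rho^d<1$ for all $j$, then the norm $\max_l\rho^l|x_l|$ will do, so $\Theta_{m,d}$ contains the stability region of [19, Theorem 3.2].

There is no restriction on the gate, and the admissible expert parameters form a connected set. Indeed, for $0<t\le1$, replacing $\theta_j(l)$ by $t^l\theta_j(l)$ replaces $A_j$ by $tD^{-1}A_jD$, where $D=\operatorname{diag}(1,t,\dots,t^{d-1})$.

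Write $\mu_\xi$ for the invariant law of the lag vector, $p_\xi$ for the stationary density of $X_t$, and $\hat p_\xi$ for its characteristic function.

**Proposition 2.1** *Every point of $\Theta_{m,d}$ has a neighbourhood on which, for some norm and some $V(x)=\exp(\epsilon_0\|x\|^2)$ with $\epsilon_0>0$, the lag vector is $V$-uniformly ergodic and $\xi\mapsto\mu_\xi$ is $C^\infty$ in the norm $\int V\,d|\nu|$ on signed measures. For a fixed gate, $\mu_\xi$ and all its partial derivatives are real analytic in the expert parameters.*

The existing identifiability theory for (1.1), due to Jiang and Tanner [8] and adapted to time series by Carvalho and Tanner (see [3]), starts from the conditional density. It therefore uses the joint law of $d+1$ consecutive observations. Recent results for regime switching models [2] likewise use the laws of paths. We use the law of one observation.

The closest work on equilibrium samples concerns linear vector autoregressions of order one with the whole state observed. Young, Yeung and Raftery [18] treat Gaussian noise under sparsity and sign restrictions. Recke et al. [13] treat non-Gaussian noise, obtaining generic identifiability for acyclic graphs with self-loops and local identifiability for more general graphs. For diffusions, fitting the marginal density appears in [1], and [11] gives a criterion for drifts that are affine in their parameters. These arguments rest on closed equations for cumulants or on the Fokker–Planck equation, neither of which is available for (1.1). The general result of Wieck-Sosa and Shalizi [15] reduces identification to finitely many features, but assumes the injectivity that is at issue here.

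Two older ideas enter our proofs. Removing the components of a normal mixture in order of variance goes back to Teicher [14], and reading a neural network from the complex poles of its sigmoids is the method of Fefferman [4]. Here the poles are hidden, since $p_\xi$ is an entire function. Moreover, the mixing distribution involves $p_\xi$ itself.

## 3 Identifiability

We first take $d=1$ and $m\ge2$. Let $p$ be an invariant density of (1.1). Both $p$ and $Z$ extend to entire functions, so $g_1p$ is meromorphic. We shall need three conditions.

**(C1)** $\sigma_1<\dots<\sigma_m$, the $a_j$ are distinct, and no $\theta_j$ is zero.

**(C2)** Among the zeros of $Z$ in the upper half plane exactly one, $\zeta$, has the least imaginary part, $\eta$. This zero is simple, and $(a_j-a_k)\eta\notin2\pi\mathbb Z$ for $j\ne k$.

Let $R$ be the residue of $g_1p$ at $\zeta$, and define the countable symmetric set

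$$\Gamma=\{\pi l+(a_j-a_k)\eta:\ l\in\mathbb Z,\ 1\le j,k\le m\}.$$

**(C3)** $R^2e^{i\theta_1\gamma}\notin\mathbb R$ for all $\gamma\in\Gamma$, and $\theta_1\gamma\notin\pi\mathbb Z$ for all $\gamma\in\Gamma\setminus\{0\}$.

**Theorem 3.1** *Suppose that (C1)–(C3) hold. If $p$ is also invariant for a MixAR$(\tilde m,1)$ model with distinct noise variances, then $\tilde m=m$ and the two models coincide up to relabelling.*

Neither model is required to have stable components, and $\tilde m$ is arbitrary. The mechanism is that the least noisy component smooths least, so that one of its poles governs the behaviour of $p$ far from the real axis. This behaviour prevents $p$ from cancelling the poles of any weight function, in either model. Condition (C3) ensures that $R\neq0$, and excludes a remaining translation or reflection of the gate.

Although (C3) involves $p$, it fails only exceptionally.

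**Theorem 3.2** *Let $m\ge2$. For Lebesgue almost every $\xi\in\Theta_{m,1}$:*

*(1) Conditions (C1)–(C3) hold after relabelling.*

*(2) Every MixAR$(\tilde m,1)$ model with $\tilde m\le m$ for which $p_\xi$ is invariant is a relabelling of $\xi$.*

In (2) the competing model may have repeated variances and need not have stable components.

We now allow general $d$. Call $\xi$ *regular* if the derivative of $\xi\mapsto(\mathbb E_\xi X_t^k)_{k\ge1}$ is injective at $\xi$. Near a regular point, some $n$ of these moments form a system of coordinates.

**Theorem 3.3** *Let $m\ge2$ and $d\ge1$.*

*(1) The non-regular points form a closed null subset of $\Theta_{m,d}$. In fact, for every gate, almost every choice of expert parameters is regular.*

*(2) For almost every $\xi\in\Theta_{m,d}$, each compact subset of $\Theta_{m,d}$ contains only finitely many models with marginal $p_\xi$, and no $\Theta_{\tilde m,\tilde d}$ with $n(\tilde m,\tilde d)<n(m,d)$ contains any.*

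Two questions remain open. We do not know whether the discrete ambiguity allowed by Theorem 3.3 goes beyond relabelling when $d>1$. For $d=1$, we have not excluded competitors that have both more than $m$ components and repeated variances.

## 4 Parameter Estimation from Unordered Data

Let $X_1,\dots,X_N$ be a stationary sample with parameter $\xi_0$. The empirical characteristic function $\varphi_N(s)=N^{-1}\sum_te^{isX_t}$ does not depend on the order of the sample. Put

$$\langle f,g\rangle=\operatorname{Re}\int f(s)\overline{g(s)}\,e^{-s^2}ds.$$

Following the integrated squared error method [7], let $\hat\xi_N$ be a measurable minimizer of $\|\varphi_N-\hat p_\xi\|$ over a compact set $K\subset\Theta_{m,d}$. With derivatives taken at $\xi_0$, define

$$G_{kl}=\langle\partial_k\hat p,\partial_l\hat p\rangle,\qquad h_k(x)=\langle\partial_k\hat p,e^{ix\,\cdot}\rangle,\qquad \Sigma=\sum_{t\in\mathbb Z}\operatorname{Cov}(h(X_0),h(X_t)).$$

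**Theorem 4.1** *Suppose that $\xi_0$ is regular, lies in the interior of $K$, and is the only point of $K$ with marginal $p_{\xi_0}$. Then $G$ is invertible and*

$$\sqrt N(\hat\xi_N-\xi_0)\Rightarrow N(0,G^{-1}\Sigma G^{-1}).$$

For $d=1$ and almost every $\xi_0$ with increasing variances, Section 3 shows that $K$ may be any compact neighbourhood of $\xi_0$ in $\Theta_{m,1}\cap\{\sigma_1\le\dots\le\sigma_m\}$. For $d>1$ it may be necessary to remove neighbourhoods of finitely many other points.

By the delta method, the one step predictor $\sum_jg_j(x)(\theta_j^Tx+c_j)$ is then estimated at the same rate, without knowing which observation followed which. This is a statement about rates only. The asymptotic variance may be far larger than that of the usual maximum likelihood estimator.

## 5 Examples

### 5.1 Two components

If $Z(x)=1+e^{ax+b}$ with $a\ne0$, then $\zeta=-b/a+i\pi/|a|$, condition (C2) holds, and $\Gamma=\pi\mathbb Z$. Condition (C3) says that $\theta_1$ is irrational, $p(\zeta)\ne0$, and $2\arg p(\zeta)\notin\pi(\mathbb Z+\theta_1\mathbb Z)$.

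### 5.2 Gaussian mixture marginals

The following construction is from [5, 9]. Take $p=\sum_jw_j\phi(\cdot\,;u_j,s)$ with distinct means $u_j$, and let $g_j=w_j\phi(\cdot\,;u_j,s)/p$. These weights are multinomial logits. For any $\theta_j\in(-1,1)$, put $c_j=(1-\theta_j)u_j$ and $\sigma_j^2=(1-\theta_j^2)s^2$.

Each component preserves its own normal density, so an $m$-dimensional family of models shares the marginal $p$. The null set in Theorem 3.2 is therefore not empty. Here $p$ vanishes at every zero of $Z$, and $R=0$.

### 5.3 Constant weights

If $d=1$ and $a=0$, we obtain the mixture autoregressions of [16]. The two step kernel is a model of the same kind, with $m^2$ components and the same invariant law, and its variances are typically distinct. Thus Theorem 3.1 depends on the weights varying with the state. Part (1) of Theorem 3.3 nevertheless covers constant weights.

### 5.4 Interlaced series

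Interlacing two independent copies of a stationary MixAR$(m,d)$ process gives a MixAR$(m,2d)$ process with the same marginal. Hence the marginal cannot determine the lag without some restriction such as the one in Theorem 3.3(2).

## A Proofs of Theorems

Theorem 3.3 is proved before Theorem 3.2, which uses it.

**Proof of Proposition 2.1:** Fix $\xi^0$ and a norm with $\|A_j^0\|\le\rho<1$ for all $j$. The transition operator of the lag vector can be written as

$$P_\xi f(x)=\sum_jg_j(x)\int f(A_j^0x+ue_1)\,\phi\big(u;(\theta_j-\theta_j^0)^Tx+c_j,\sigma_j\big)\,du.$$

Keep the gate real, but allow complex expert parameters within $\delta$ of those of $\xi^0$. There are constants $k_0,C>0$, independent of small $\delta$, such that

$$\big|\phi\big(u;(\theta_j-\theta_j^0)^Tx+c_j,\sigma_j\big)\big|\le Ce^{-k_0u^2+C\delta^2\|x\|^2},\qquad \|A_j^0x+ue_1\|^2\le\rho\|x\|^2+Cu^2.\tag{A.1}$$

Choose $\epsilon_0$ with $C\epsilon_0<k_0/2$, and then $\delta$ with $C\delta^2<\epsilon_0(1-\rho)/2$. If $|f|\le V$, the integrand above is bounded by

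$$Ce^{-k_0u^2/2}\,V(x)^{(1+\rho)/2}.$$

Differentiating in the parameters multiplies this bound by at most a polynomial in $|u|$ and $\|x\|$. Let $B$ be the space of Borel functions with norm $\sup|f|/V$. It follows that $\xi\mapsto P_\xi$ is $C^\infty$ in the operator norm on $B$, and holomorphic in the expert parameters.

For real $\xi$, the bound gives $P_\xi V\le V/2+C'1_L$ for a compact set $L$. The $d$ step kernel has a positive continuous density, so the chain is irreducible and aperiodic and compact sets are small. By [12, Theorem 16.0.1], $P_\xi^k$ converges geometrically in operator norm to the projection $f\mapsto\mu_\xi(f)1$.

Thus $1$ is a simple isolated eigenvalue. Near $\xi^0$, the Riesz projection $(2\pi i)^{-1}\oint(z-P_\xi)^{-1}dz$ around $1$ has rank one and inherits the regularity of $P_\xi$ [10, Chapters IV and VII]. For real $\xi$ it equals $f\mapsto\mu_\xi(f)1$. Its derivatives in the gate are also holomorphic in the expert parameters, since differentiation commutes with the Cauchy–Riemann equations. ■

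**Proof of Theorem 3.1:** We find the asymptotics of $p$, exclude competitors with constant weights, show that poles can match in only one way, and then remove the components one at a time.

By a *positive sum* we mean a finite sum of exponentials $e^{\alpha z}$ with real frequencies $\alpha$ and positive coefficients. Its zeros are non-real and symmetric under conjugation. They lie in a vertical strip, because a single term dominates when $|\operatorname{Re}z|$ is large. We use two classical properties.

**Lemma A.1** *Let $E$ and $\tilde E$ be positive sums.*

*(a) If $E$ and $\tilde E$ vanish to the same order at all but finitely many points, then $\tilde E=Ce^{\alpha z}E$ with $C>0$ and $\alpha$ real. In particular, a positive sum with at least two frequencies has infinitely many zeros.*

*(b) If $\lambda$ is real and $e^{\lambda z}\to w$ as $\operatorname{Im}z\to+\infty$ along the zeros of $E$, then $e^{\lambda z}=w$ at every zero of $E$.*

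*Proof.* (a) Hadamard's factorization theorem gives $Q_1\tilde E=Q_2e^{\alpha z}E$, with non-zero polynomials $Q_1,Q_2$ and $\alpha\in\mathbb C$. Distinct exponentials are linearly independent over the polynomials. Comparing terms shows that $\alpha$ is real and that $Q_2/Q_1$ is a positive constant. For the last assertion take $\tilde E=1$.

(b) Dirichlet's approximation theorem gives $t_k\to\infty$ such that $e^{i\alpha t_k}\to1$ for $\alpha=\lambda$ and for every frequency $\alpha$ of $E$. Then $E(\cdot+it_k)\to E$ locally uniformly. If $E(z_0)=0$, Hurwitz's theorem provides zeros $z_k=z_0+it_k+o(1)$, and $e^{\lambda z_k}\to e^{\lambda z_0}$. □

*Step 1: Asymptotics.* Write $L_ju=\theta_ju+c_j$. Invariance gives

$$p(z)=\sum_j\int g_j(u)p(u)\,\phi(z;L_ju,\sigma_j)\,du,\qquad \hat p(t)=\sum_je^{-\sigma_j^2t^2/2}\int g_j(u)p(u)\,e^{itL_ju}\,du.\tag{A.2}$$

Hence $p$ is entire, tends to zero at both ends of the real line, and satisfies $|p(x+iy)|\le e^{y^2/2\sigma_1^2}p(x)$.

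Choose $\tau>\eta$ so that $\zeta$ is the only zero of $Z$ with $0<\operatorname{Im}z\le\tau$. In the terms $j=1$ of (A.2), move the contour to $\operatorname{Im}u=\tau\operatorname{sgn}\theta_1$. This is justified by the bound on $p$ and the boundedness of $g_1$ outside a vertical strip. One pole is crossed. Set

$$(r,\omega)=\begin{cases}(2\pi iR,\ L_1\zeta),&\theta_1>0,\\(-2\pi i\bar R,\ L_1\bar\zeta),&\theta_1<0.\end{cases}$$

Then $\operatorname{Im}\omega=|\theta_1|\eta$, and $r\ne0$ by (C3).

For $z=x+iy$, the residue contributes $r\phi(z;\omega,\sigma_1)$ to $p(z)$. When $x$ is bounded, this has exact order $\exp\{(y-|\theta_1|\eta)^2/2\sigma_1^2\}$. The shifted integral is $O(\exp\{(y-|\theta_1|\tau)^2/2\sigma_1^2\})$, and the terms $j\ge2$ are $O(e^{y^2/2\sigma_2^2})$. For $\hat p(t)$ the corresponding errors are $O(e^{-\sigma_1^2t^2/2-|\theta_1|\tau t})$ and $O(e^{-\sigma_2^2t^2/2})$. Therefore

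$$p(z)=r\,\phi(z;\omega,\sigma_1)(1+o(1)),\qquad y\to+\infty,\ \text{uniformly for bounded }x,\tag{A.3}$$

$$\hat p(t)=r\,e^{i\omega t-\sigma_1^2t^2/2}(1+o(1)),\qquad t\to+\infty.\tag{A.4}$$

Since $p(\bar z)=\overline{p(z)}$, it follows that *$p$ has only finitely many zeros in any vertical strip.*

*Step 2: The competing gate is not constant.* Mark the second model by tildes. If its weights were constants $w_k$, then

$$\hat p(t)=\sum_kw_ke^{i\tilde c_kt-\tilde\sigma_k^2t^2/2}\,\hat p(\tilde\theta_kt).$$

By (A.4), as $t\to+\infty$ the modulus of the $k$-th term has exact order

$$\exp\{-(\tilde\sigma_k^2+\tilde\theta_k^2\sigma_1^2)t^2/2-|\tilde\theta_k|\,t\operatorname{Im}\omega\}.$$

This also holds when $\tilde\theta_k=0$. The left side has the same form, with $(0,1)$ in place of $(\tilde\sigma_k,\tilde\theta_k)$. The $\tilde\sigma_k$ are positive and distinct, so these $\tilde m+1$ exponents are distinct polynomials without constant term. One term therefore dominates all the others, which is impossible.

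Thus $\tilde Z$, like $Z$, has infinitely many zeros. By Step 1, each $g_jp$ and each $\tilde g_kp$ has poles.

*Step 3: Matching poles.* We claim that if $Sz=sz+\delta$, with $s\ne0$ and $\delta$ real, and

$$g_jp-|s|\,(\tilde g_kp)\circ S\quad\text{is entire},\tag{A.5}$$

then $S$ is the identity and $\tilde g_k=g_j$.

By Step 1, the positive sums $Z$ and $1/(\tilde g_k\circ S)$ vanish to the same order at all but finitely many points. The second has $0$ among its frequencies. Lemma A.1(a) therefore gives $\tilde g_k\circ S=Cg_l$ for some $l$ and some $C>0$. Multiplying (A.5) by $Z$, we find that at every zero $z$ of $Z$,

$$p(Sz)=C_1e^{(a_j-a_l)z}\,p(z),\qquad C_1=e^{b_j-b_l}/(C|s|).\tag{A.6}$$

Let $y=\operatorname{Im}z\to+\infty$ along these zeros. By (A.3), the logarithms of the moduli of the two sides are asymptotic to $s^2y^2/2\sigma_1^2$ and $y^2/2\sigma_1^2$. Hence $s=\pm1$.

Put $(r',h)=(r,\delta)$ if $s=1$, and $(r',h)=(\bar r,\,2\operatorname{Re}\omega-\delta)$ if $s=-1$. In both cases (A.3) gives $p(Sz)=r'\phi(z+h;\omega,\sigma_1)(1+o(1))$. With $\lambda=a_j-a_l+h/\sigma_1^2$, equation (A.6) becomes

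$$e^{\lambda z}\longrightarrow w=\frac{r'}{C_1r}\exp\Big\{\frac{h\omega}{\sigma_1^2}-\frac{h^2}{2\sigma_1^2}\Big\}.$$

By Lemma A.1(b), $e^{\lambda\zeta}=w=e^{\lambda\bar\zeta}$. So $w$ is real and $\lambda\eta\in\pi\mathbb Z$. Consequently

$$\gamma=h\eta/\sigma_1^2\in\Gamma\qquad\text{and}\qquad (r'/r)\,e^{i|\theta_1|\gamma}\in\mathbb R.$$

If $s=-1$, then $r'/r$ is a real multiple of $R^{2}$ or of $R^{-2}$. Since $\Gamma$ is symmetric, this contradicts the first part of (C3). Thus $s=1$, and the second part of (C3) forces $\gamma=0$, so $S$ is the identity.

We are left with $e^{(a_j-a_l)\zeta}=1/C_1>0$. By (C2), $l=j$. Then $C_1=C=1$, which proves the claim.

*Step 4: Removing components.* Let $\nu_j$ be the image of the measure $g_j(u)p(u)\,du$ under $L_j$, and define $\tilde\nu_k$ similarly. By (A.2),

$$\sum_je^{-\sigma_j^2t^2/2}\,\hat\nu_j(t)=\sum_ke^{-\tilde\sigma_k^2t^2/2}\,\hat{\tilde\nu}_k(t).$$

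Cancel every pair of terms for which $(\sigma_j,L_j,g_j)=(\tilde\sigma_k,\tilde L_k,\tilde g_k)$, and suppose that some term remains. The least remaining variance occurs at most once on each side. Let $\nu=\nu_j-\tilde\nu_k$ be the corresponding difference, where one of the two measures may be absent. Then $\hat\nu(t)=O(e^{-\epsilon t^2})$ for some $\epsilon>0$, so $\nu$ has an entire density.

If $\tilde\nu_k$ is present then $\tilde\theta_k\ne0$, since otherwise $\nu$ would have an atom. By Step 2, the density of each measure present has poles, so both are present. Composing the density of $\nu$ with $L_j$ and multiplying by $|\theta_j|$ gives (A.5), with $S=\tilde L_k^{-1}L_j$. By Step 3 this pair has already been cancelled, a contradiction.

All components are therefore matched. Finally, the weights determine the gate, because $\log(g_j/g_m)=a_jx+b_j$. ■

**Proof of Theorem 3.3:** We find a regular point near an i.i.d. model, and then use scaling and analyticity. Throughout, a dot denotes a directional derivative in the parameters.

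*Step 1: A limiting problem.* Write $\theta_j=\epsilon q_j$ and $\psi=(a,b,q_1,\dots,q_m,c,\sigma)$. Define $F_j$ and $\kappa_{jk}$ by

$$F_j(s)=\int g_j(x)e^{sq_j^Tx}\,\mu_\xi(dx),\qquad\log F_j(s)=\sum_{k\ge0}\kappa_{jk}\frac{s^k}{k!}\quad\text{near }s=0,$$

and set

$$\Psi_\epsilon(\psi)=\big(\kappa_{j0},\ c_j+\epsilon\kappa_{j1},\ \sigma_j^2+\epsilon^2\kappa_{j2},\ \kappa_{j3},\ \kappa_{j4},\dots\big)_{j=1}^m.$$

By Proposition 2.1, each coordinate is smooth in $(\epsilon,\psi)$ near $\epsilon=0$.

Let $\psi^0$ have $a=0$, $c=0$, any given $b$, standard deviations $\sigma_1<\dots<\sigma_m$, and $q_1=\dots=q_m=q$. We choose $q$ with non-zero entries so that the $m^d$ numbers

$$\Lambda_J=\sum_{l=1}^dq(l)^2\sigma_{j_l}^2,\qquad J=(j_1,\dots,j_d),$$

are distinct. Almost every $q$ has this property. We claim that $D\Psi_0(\psi^0)$ is injective.

Consider a direction in its kernel. Clearly $\dot c=\dot\sigma=0$. At $(0,\psi^0)$ the weights are constants $w_j$, and the $X_t$ are i.i.d. and centred. Moreover,

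$$\dot g_j(x)=w_j(\alpha_j^Tx+\beta_j),\qquad\alpha_j=\dot a_j-\sum_kw_k\dot a_k,\qquad\beta_j=\dot b_j-\sum_kw_k\dot b_k.$$

Since $\dot\mu$ has total mass zero, $0=\dot\kappa_{j0}=\beta_j$. With $\dot b_m=0$, this gives $\dot b=0$.

Fix $j_0$. The vanishing of $\dot\kappa_{j_0k}$ for $k=0$ and $k\ge3$ means that

$$\dot F_{j_0}(s)=(B_1s+B_2s^2)F_{j_0}(s)\tag{A.7}$$

for constants $B_1,B_2$ depending on $j_0$. When $\epsilon=0$ and $c=0$, running the stationary chain for $d$ steps gives

$$F_{j_0}(s)=\sum_J\int e^{s\sum_{l=1}^dq_{j_0}(l)x_l}\prod_{k=0}^dg_{j_k}(x_{k+1},\dots,x_{k+d})\prod_{l=1}^d\phi(x_l;0,\sigma_{j_l})\,dx_l\ \mu_\xi(dx_{d+1}\cdots dx_{2d}).$$

At $\psi^0$ the integrand does not depend on $x_{d+1},\dots,x_{2d}$, so $\dot\mu$ contributes nothing to the derivative. These variables are centred, so they also contribute nothing through the $\dot g_{j_k}$. Writing $W_J=w_{j_0}w_{j_1}\cdots w_{j_d}$, we obtain $F_{j_0}(s)=\sum_JW_Je^{\Lambda_Js^2/2}$ and

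$$\dot F_{j_0}(s)=\sum_JW_Je^{\Lambda_Js^2/2}\sum_{l=1}^dq(l)\sigma_{j_l}^2\Big[s^2\dot q_{j_0}(l)+s\sum_{k=0}^{l-1}\alpha_{j_k}(l-k)\Big].$$

The functions $e^{\Lambda_Js^2/2}$ are linearly independent over the polynomials. Hence (A.7) implies that, for every $J$,

$$\sum_{l=1}^dq(l)\sigma_{j_l}^2\,\dot q_{j_0}(l)=B_2,\qquad\sum_{l=1}^dq(l)\sigma_{j_l}^2\sum_{k=0}^{l-1}\alpha_{j_k}(l-k)=B_1.$$

Varying $j_l$ in the first identity gives $\dot q_{j_0}(l)=0$. Varying $j_d$ in the second gives

$$\sum_{k=0}^{d-1}\alpha_{j_k}(d-k)=0\qquad\text{for all }j_0,\dots,j_{d-1}.$$

Varying these indices one at a time shows that $\alpha_j$ does not depend on $j$. Since $\dot a_m=0$, we get $\dot a=0$, and the claim follows.

Some $n\times n$ minor of $D\Psi_0(\psi^0)$ is therefore non-zero. By continuity, $D\Psi_\epsilon(\psi^0)$ is injective for all small $\epsilon$.

*Step 2: Separating the components.* Fix a small $\epsilon>0$, so that $\psi\mapsto\xi$ is a linear isomorphism. We have

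$$\mathbb Ee^{sX_t}=\sum_jM_j(s),\qquad M_j(s)=e^{c_js+\sigma_j^2s^2/2}F_j(\epsilon s).$$

Suppose that all moments of $X_t$ have zero derivative in some direction at $\psi^0$. Then the entire function $\sum_j\dot M_j$ vanishes. Write $\dot M_j=e^{\sigma_j^2s^2/2}H_j$.

Take $V$ from Proposition 2.1 at the point $\epsilon=0$. Then $|e^{\epsilon sq^Tx}|\le e^{C\epsilon^2|s|^2}V(x)^{1/2}$, with $C$ independent of $\epsilon$. Hence the $H_j$ are entire and

$$|H_j(s)|=O(e^{\delta|s|^2}),\qquad\delta=2C\epsilon^2.$$

Take $\epsilon$ so small that $4\delta<\Delta=\min_j(\sigma_{j+1}^2-\sigma_j^2)$. The identity $\sum_j\dot M_j=0$ gives $H_m(s)=O(e^{-(\Delta/2-\delta)s^2})$ on the real line.

We now use the Phragmén–Lindelöf lemma behind Hardy's uncertainty principle [6]: an entire function that is $O(e^{\delta|s|^2})$ on $\mathbb C$ and $O(e^{-\delta's^2})$ on $\mathbb R$, with $\delta'>\delta$, is identically zero. Thus $H_m=0$, and by repetition every $\dot M_j$ is zero.

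Up to fixed non-zero factors, the Taylor coefficients of the $\log M_j$ are the coordinates of $\Psi_\epsilon$. By Step 1 the direction is zero. So, for every $b$, there is a regular point with gate $(0,b)$.

*Step 3: Arbitrary gates.* Regularity is an open condition. Given $(a,b)$, there is therefore a regular point with gate $(\lambda a,b)$ for some small $\lambda>0$. If $X_t$ has parameters $(\lambda a,b,\theta,c,\sigma)$, then $\lambda X_t$ has parameters $(a,b,\theta,\lambda c,\lambda\sigma)$. Rescaling preserves regularity, so there is a regular point with gate $(a,b)$.

A minor that is non-zero at this point is a real analytic function on the connected set of expert parameters. Its zero set is therefore null. Fubini's theorem proves (1).

*Step 4: Fibres.* Let $\Phi$ be one of the countably many vectors of $n$ marginal moments. Let $T\subset\mathbb R^n$ be the set of values taken by these moments at the non-regular points of $\Theta_{m,d}$ and on all the lower dimensional spaces $\Theta_{\tilde m,\tilde d}$. Since the moments are $C^1$, the set $T$ is null. Its preimage in $\{\det D\Phi\ne0\}$ is also null, because $\Phi$ is a local diffeomorphism there.

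Discard these preimages, for all $\Phi$, together with the non-regular points. For any remaining $\xi$, no lower dimensional model has marginal $p_\xi$. Furthermore, the closed set $\{\tilde\xi\in\Theta_{m,d}:p_{\tilde\xi}=p_\xi\}$ consists of regular points, and hence of isolated points. This proves (2). ■

**Proof of Theorem 3.2:** Condition (C1) holds almost everywhere after relabelling.

*Step 1: Condition (C2).* For $m=2$ this was checked in Section 5.1, so let $m\ge3$. We may drop the normalization of the gate, since a common shift does not move the zeros of $Z$. Assume that the $a_j$ are distinct.

For non-real $z$, the derivatives of $Z(z)$ in $a_1$ and $b_1$ are linearly independent over $\mathbb R$. By the parametric form of Sard's theorem, all zeros of $Z$ are simple for almost every gate. The simple zeros are covered by countably many local smooth branches $z(a,b)$, which satisfy

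$$\frac{\partial z}{\partial b_l}=-u_l,\qquad\frac{\partial z}{\partial a_l}=-zu_l,\qquad u_l=\frac{e^{a_lz+b_l}}{Z'(z)}\ne0.$$

For $j\neq k$, choose $l\notin\{j,k\}$. The gradient of $(a_j-a_k)\operatorname{Im}z$ in $(a_l,b_l)$ is non-zero, so this function lies in $2\pi\mathbb Z$ only on a null set.

It remains to show that distinct zeros have equal imaginary parts only on a null set. It suffices to show that, wherever this happens, the gradients of the two imaginary parts differ. Suppose instead that they agree for zeros $z$ and $z^*=z+h$, where $h\ne0$ is real and $y=\operatorname{Im}z$. Then

$$\operatorname{Im}u_l^*=\operatorname{Im}u_l,\qquad\operatorname{Im}(z^*u_l^*)=\operatorname{Im}(zu_l).$$

Solving gives $u_l^*=u_l-(h/y)\operatorname{Im}u_l$, that is,

$$\frac{u_l^*}{u_l}=1-\frac{h}{2iy}\Big(1-\frac{\bar u_l}{u_l}\Big).$$

These $m$ ratios lie on one circle. But they also equal $e^{a_lh}Z'(z)/Z'(z^*)$, and so are distinct and collinear. This is impossible for $m\ge3$.

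*Step 2: Condition (C3).* Fix a gate satisfying (C2). This fixes $\zeta$, $\Gamma$, and the numbers $u_l$ at $z=\zeta$. We verify (C3) almost everywhere with an arbitrary index $l$ in place of $1$, so that the ordering of the variances plays no role. The second part of (C3) excludes only countably many values of $\theta_l$.

For the first part, write $p_\xi(\zeta)=\mu_\xi(f_\xi)$, where $f_\xi(x)=\sum_jg_j(x)\phi(\zeta;L_jx,\sigma_j)$. The estimate in (A.1) gives $|f_\xi(x)|\le Ce^{C\delta^2x^2}$ for nearby complex expert parameters. So $f_\xi$ is holomorphic with values in $B$, and $p_\xi(\zeta)$ is analytic in the expert parameters. For each $\gamma\in\Gamma$, the function

$$\operatorname{Im}\big[u_l^2\,p_\xi(\zeta)^2e^{i\theta_l\gamma}\big]$$

is therefore real analytic.

This function is not identically zero. Indeed, if all $\theta_j=0$, all $\sigma_j=1$ and all $c_j=c$, then $p_\xi(\zeta)=\phi(\zeta;c,1)$, whose argument $\eta(c-\operatorname{Re}\zeta)$ takes every value. Its zero set is thus null. Since $\Gamma$ is countable, Fubini's theorem gives (1).

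*Step 3: Repeated variances.* By Theorem 3.1, it remains to exclude competitors with $\tilde m\le m$ and two equal variances. These form finitely many smooth families, each of dimension less than $n$. Let $\tilde\xi$ range over one of them, and consider

$$U_t(\xi,\tilde\xi)=\mu_\xi\big(P_{\tilde\xi}\,e^{it\,\cdot}-e^{it\,\cdot}\big),\qquad t\in\mathbb R.$$

The parameter derivatives of $P_{\tilde\xi}e^{it\,\cdot}$ grow at most polynomially, so $U_t$ is $C^1$ without any stability assumption on $\tilde\xi$. All the $U_t$ vanish exactly when $\mu_\xi$ is invariant for $P_{\tilde\xi}$.

Consider such a pair with $\xi$ regular. If every $U_t$ has zero derivative in some $\xi$-direction, then $\dot\mu P_{\tilde\xi}=\dot\mu$. A kernel with a positive density strictly decreases the total variation of every non-zero signed measure of mass zero. Hence $\dot\mu=0$, and by regularity the direction is zero.

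We can therefore choose $n$ of the real and imaginary parts of the $U_t$ whose Jacobian in $\xi$ is invertible. By the implicit function theorem, all nearby solutions lie on a $C^1$ graph $\xi=\chi(\tilde\xi)$. The image of $\chi$ is null, since its domain has dimension less than $n$. Countably many such graphs cover the solutions with $\xi$ regular, and the non-regular points are null by Theorem 3.3. This proves (2). ■

**Proof of Theorem 4.1:** By Proposition 2.1, $\xi\mapsto\hat p_\xi$ is $C^1$ in the norm of Section 4. If $v^TGv=0$, then the derivative of the marginal in the direction $v$ has zero Fourier transform. Regularity gives $v=0$, so $G$ is invertible.

By $V$-uniform ergodicity, the autocovariances of $e^{isX_t}$ decay geometrically, uniformly in $s$. Hence $\mathbb E\|\varphi_N-\hat p_{\xi_0}\|^2=O(1/N)$. Since

$$\|\hat p_{\hat\xi_N}-\hat p_{\xi_0}\|\le2\|\varphi_N-\hat p_{\xi_0}\|,$$

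compactness and identifiability on $K$ give consistency. Invertibility of $G$ then gives $\hat\xi_N-\xi_0=O_p(N^{-1/2})$.

With probability tending to one, $\hat\xi_N$ is interior to $K$ and satisfies $\langle\partial_k\hat p_{\hat\xi_N},\varphi_N-\hat p_{\hat\xi_N}\rangle=0$ for every $k$. Expanding at $\xi_0$,

$$G\sqrt N(\hat\xi_N-\xi_0)=\frac1{\sqrt N}\sum_{t=1}^N\big(h(X_t)-\mathbb Eh(X_t)\big)+o_p(1).$$

The function $h$ is bounded, so the central limit theorem for $V$-uniformly ergodic chains [12, Theorem 17.0.1] completes the proof. ■

## References

[1] Aït-Sahalia, Y. (1996) Testing continuous-time models of the spot interest rate. *Rev. Financial Studies*, **9**, 385–426.

[2] Balsells-Rodas, C., Matsui, T., Mediano, P.A.M., Wang, Y. and Li, Y. (2026) On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325.

[3] Carvalho, A.X. and Tanner, M.A. (2006) Modeling nonlinearities with mixtures-of-experts of time series models. *Int. J. Math. Math. Sci.*, Article 19423.

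[4] Fefferman, C. (1994) Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana*, **10**, 507–555.

[5] Glasbey, C.A. (2001) Non-linear autoregressive time series with multivariate Gaussian mixtures as marginal distributions. *J. Roy. Statist. Soc. C*, **50**, 143–154.

[6] Hardy, G.H. (1933) A theorem concerning Fourier transforms. *J. London Math. Soc.*, **8**, 227–231.

[7] Heathcote, C.R. (1977) The integrated squared error estimation of parameters. *Biometrika*, **64**, 255–264.

[8] Jiang, W. and Tanner, M.A. (1999) On the identifiability of mixtures-of-experts. *Neural Networks*, **12**, 1253–1258.

[9] Kalliovirta, L., Meitz, M. and Saikkonen, P. (2015) A Gaussian mixture autoregressive model for univariate time series. *J. Time Ser. Anal.*, **36**, 247–266.

[10] Kato, T. (1976) *Perturbation Theory for Linear Operators*, Second Edition, Springer-Verlag, Berlin.

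[11] Lu, Z., Kuśmierz, Ł. and Mihalas, S. (2025) A Fokker–Planck-based loss function that bridges dynamics with density estimation. arXiv:2502.17690.

[12] Meyn, S.P. and Tweedie, R.L. (1993) *Markov Chains and Stochastic Stability*, Springer-Verlag, London.

[13] Recke, C.O., Lumpp, S., Kushnerchuk, N., Oldekop, J., Li, J., Coons, J.I. and Robeva, E. (2026) Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

[14] Teicher, H. (1963) Identifiability of finite mixtures. *Ann. Math. Statist.*, **34**, 1265–1269.

[15] Wieck-Sosa, M. and Shalizi, C.R. (2026) Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.

[16] Wong, C.S. and Li, W.K. (2000) On a mixture autoregressive model. *J. Roy. Statist. Soc. B*, **62**, 95–115.

[17] Wong, C.S. and Li, W.K. (2001) On a logistic mixture autoregressive model. *Biometrika*, **88**, 833–846.

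[18] Young, W.C., Yeung, K.Y. and Raftery, A.E. (2019) Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks. *Statistical Modelling*, **19**, 444–465.

[19] Zeevi, A.J., Meir, R. and Adler, R.J. (2000) Non-linear models for time series using mixtures of autoregressive models. Preprint.
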